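# Optimal Uniform Rates for Value Densities on the Entire Support in Bilateral Double Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boundary correction is used in auction econometrics to estimate value densities on their entire support. I determine the best rate that any method can achieve there in the $k$-double auction with one buyer, one seller and $0<k<1$. Values are independent, and their densities are positive with $R\ge1$ bounded derivatives. The equilibrium is strictly monotone and differentiable, and types who cannot trade bid truthfully. Apart from a degenerate case, which I exclude, the two bid distributions then have power tails at the ends of the trading interval. When all bids are observed, I find the minimax uniform rate, including its logarithmic factor, for every pair of tail exponents. The rate $(\log n/n)^{R/(2R+3)}$ of Guerre, Perrigne, and Vuong (2000) is attainable for both densities if and only if both exponents lie in $[1,3]$. When only transacted bids are observed, that rate is never attainable over all trading types, even up to scale. For such data I find the optimal joint rate when both exponents are at least $R/(R+1)$. The estimators do not require knowledge of the exponents.

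**Keywords:** Double auctions, boundary effects, uniform convergence, minimax rates.

**JEL Classification:** C14, C57, D44

## 1 Introduction

Let a buyer and a seller have independent private values with densities $f_B$ and $f_S$ on $[0,1]$. In the $k$-double auction of Chatterjee and Samuelson (1983), they submit a bid $B$ and an ask $S$, and trade at the price $kB+(1-k)S$ if $B\ge S$. Write $G(p)=\Pr(S\le p)$ and $H(p)=\Pr(B\ge p)$, and let $a$ be the lowest ask and $b$ the highest bid. In a differentiable equilibrium, the buyer who bids $p\in(a,b)$ and the seller who asks $p$ have values

$$v(p)=p+k\frac{G(p)}{G'(p)},\qquad c(p)=p-(1-k)\frac{H(p)}{|H'(p)|}.\tag{1.1}$$

The usual way to estimate $f_B$ and $f_S$ starts by inserting kernel estimates of $G'$ and $H'$ in (1.1). These estimates suffer from boundary effects at $a$ and $b$. At each of the two points, one bid density ends and the other jumps.

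This approach comes from Guerre, Perrigne, and Vuong (2000, GPV). For first-price auctions without covariates and value densities with $R$ derivatives, they show that $(\log n/n)^{R/(2R+3)}$ is the optimal uniform rate on interior subsets of the support. Hickman and Hubbard (2015) replace GPV's trimming by a boundary correction based on Zhang, Karunamuni, and Jones (1999). Li (2015) proves that this correction keeps the usual uniform rate on any interval where the density is smooth and bounded away from zero, even with jumps at the endpoints. Li and Liu (2015) study identification in the double auction and obtain the GPV rate with a bias-corrected two-step estimator. For first-price auctions, Marmer and Shneyerov (2012), Luo and Wan (2018), and Pinkse and Schurter (2019) work with quantiles or winning probabilities, an idea that I also use. Cherapanamjeri et al. (2022) show that full-support estimation is hard in first-price auctions when only winners and prices are seen.

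Correcting the bid densities in this way presupposes that they are smooth and positive up to the endpoints. Double auctions need not have this property. They have continua of differentiable equilibria, which solve differential equations that are singular at the endpoints (Leininger, Linhart, and Radner, 1989, Satterthwaite and Williams, 1989). Outside a degenerate case, the ask density behaves like $(p-a)^{\gamma_S-1}$ and the bid density like $(b-p)^{\gamma_B-1}$. Every pair of positive exponents occurs with infinitely smooth value densities, whereas the assumptions of Li (2015) require $\gamma_S=\gamma_B=1$.

This paper finds the optimal uniform rate on the entire support for all finite exponents when all bids are observed. It also shows that transacted bids alone never deliver the GPV rate over all trading types. One source of slow rates is a shortage of data near an endpoint, as in regression with a degenerate design (Gaïffas, 2005). Equilibrium adds a second effect: for small exponents, the optimal estimator of one trader's density uses the smoothness of the *other* trader's density. I know of no earlier minimax lower bound for this model. Section 2 gives the assumptions, the estimator and the theorems. Section 3 concludes, and the Appendix contains the proofs.

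## 2 Rank interpolation estimator and optimal uniform rates

The weight $k\in(0,1)$ and the integer $R\ge1$ are known. The value distribution functions are $F_B$ and $F_S$. Replacing every price and value $t$ by $1-t$ exchanges the two traders and replaces $k$ by $1-k$. I call the result the *mirror image*.

### 2.1 Equilibrium near the boundary

**Assumption A.** *The values are independent. On $[0,1]$, $f_B$ and $f_S$ are at least $1/L$ and are $R$ times continuously differentiable, with derivatives of orders $0,\dots,R$ bounded by $L$.*

**Assumption B.** *The strategies form a Bayesian Nash equilibrium and are continuous and strictly increasing, with $0<a<b<1$. Their inverses $v$ and $c$ are continuously differentiable on $(a,b)$. Buyers with value at most $a$ and sellers with value at least $b$ bid their values.*

Thus $v(a)=a$, $c(a)=0$, $v(b)=1$ and $c(b)=b$. Also $G=F_S\circ c$ and $H=1-F_B\circ v$. With $\rho_S=F_S/f_S$ and $\rho_B=(1-F_B)/f_B$, the first-order conditions (1.1) read

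$$c'=\frac{k\rho_S(c)}{v-p},\qquad v'=\frac{(1-k)\rho_B(v)}{p-c},\tag{2.1}$$

and $c<p<v$ on $(a,b)$. Hence the one-sided derivatives satisfy $v'(a)=(1-k)\rho_B(a)/a\ge1$ and $c'(b)=k\rho_S(b)/(1-b)\ge1$. Define the *exponents*

$$\gamma_S=\frac{k}{v'(a)-1},\qquad \gamma_B=\frac{1-k}{c'(b)-1}.\tag{2.2}$$

For uniform values and $k=1/2$, $\gamma_S=a/(1-3a)$. This equals one only if $a=1/4$, as in the linear equilibrium of Chatterjee and Samuelson.

**Assumption C.** *$b-a\ge1/L$, and on $(a,b)$, $v(p)-p\ge(p-a)/L$ and $p-c(p)\ge(b-p)/L$.*

Given Assumptions A and B, Assumption C holds for some $L$ exactly when both exponents are finite. It therefore excludes only the degenerate cases $v'(a)=1$ and $c'(b)=1$.

Fix the exponents, and let $\mathcal E(L)$ be the set of models (value densities together with an equilibrium) that have these exponents and satisfy Assumptions A–C. The symbols $\lesssim$, $\asymp$, $O$, $O_p$ and $o_p$ are uniform over $\mathcal E(L)$. Throughout, $x=p-a$ and $y=b-p$.

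**Lemma 1.** *Under Assumptions A–C, on $(a,b)$,*

$$G\asymp x^{\gamma_S},\quad G'\asymp c'\asymp x^{\gamma_S-1},\quad v-p\asymp x,$$
$$H\asymp y^{\gamma_B},\quad |H'|\asymp v'\asymp y^{\gamma_B-1},\quad p-c\asymp y.$$

*For $1\le i\le R+1$, both $|c^{(i)}|/c'$ and $|v^{(i)}|/v'$ are $O(\min(x,y)^{1-i})$. Moreover, $G=Ax^{\gamma_S}(1+O(x^\alpha))$ for some $A\asymp1$ and a fixed $\alpha>0$, and the mirror statement holds for $H$.*

*Proof.* In Appendix A.1. □

**Lemma 2.** *For every $\gamma_S,\gamma_B\in(0,\infty)$ and all large $L$, $\mathcal E(L)$ contains a model with infinitely differentiable value densities.*

*Proof.* In Appendix A.2. □

### 2.2 The estimator

**Assumption D.** *The pairs $(B_i,S_i)$, $i=1,\dots,n$, are i.i.d. They have either the law of $(B,S)$ (all bids, $\iota=0$) or its conditional law given $B\ge S$ (transacted bids, $\iota=1$).*

The bid densities can be singular, but the value quantile function $Q=F^{-1}$ of each trader has $R+1$ bounded derivatives. I therefore fit polynomials to $Q$ as a function of the rank of the bid, and never estimate a bid density.

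If $\iota=0$, let $Y_i^S(p)=I(S_i\le p)$ and $Y_i^B(p)=I(p\le B_i)$. If $\iota=1$, let both equal $I(S_i\le p\le B_i)$. For an interval $J\subseteq[a,b]$ and a function $z$, define the *direct equations*

$$\Psi^B_J(z)=\frac{\sum_i\left[(z(S_i)-S_i)I(S_i\in J)-k\int_JY_i^S\right]}{\#\{i:S_i\in J\}},\tag{2.3}$$

$$\Psi^S_J(z)=\frac{\sum_i\left[(z(B_i)-B_i)I(B_i\in J)+(1-k)\int_JY_i^B\right]}{\#\{i:B_i\in J\}}.\tag{2.4}$$

By (1.1), the numerators have mean zero at $z=v$ and $z=c$, respectively. When one trader is fixed, I write $\Psi$ for that trader's equation, $z_0$ for the inverse strategy, and $\mu$ for the law of the *opponent's* observed bid.

**Lemma 3.** *Suppose Assumptions A–D hold. Let $I_j\subseteq[a,b]$ be nonrandom intervals, indexed by a subset of $\{1,\dots,n\}$, with $n\mu(I_j)\ge(\log n)^2$. Put $M_j=|I_j|+\sup_{p\in I_j}|z_0(p)-p|$ and fix $\delta>0$. Uniformly over $j$ and over intervals $J\subseteq I_j$ with $\mu(J)\ge\delta\mu(I_j)$,*

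$$|\Psi_J(z_0)|=O_p(1)\,M_j\sqrt{\frac{\log 2j}{n\mu(I_j)}}.$$

*Proof.* In Appendix A.3. □

Let $\hat a=\min_iS_i$, $\hat b=\max_iB_i$ and $\hat m=(\hat a+\hat b)/2$. I describe the fit below $\hat m$. The fit above $\hat m$ is its mirror image, translated back to the original coordinates.

Fix a trader, a bandwidth $h$ and a nondecreasing rank function $\hat U$. For $\iota=0$, $\hat U$ is the empirical distribution function of that trader's own bids. Define the blocks

$$K_j=\{p:(j-1)h\le\hat U(p)-\hat U(\hat a)<jh\},$$

keeping only $p\ge\hat a$ when $j\ge1$. For a rank $u\in[\hat U(\hat a)-h,\hat U(\hat m)+h]$, let $j=j(u)\ge1$ index the block whose interval of ranks is nearest to $u$. Let $q_u$ be a polynomial of degree at most $R$ that minimizes

$$\max_{0\le i\le R}\left|\Psi_{K_{j+2i}}(q\circ\hat U)\right|.\tag{2.5}$$

With the direct equations, this amounts to solving $R+1$ linear equations.

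For the buyer and $\iota=0$, the remaining ranks $u\in[0,\hat U(\hat a)-h)$ belong to types who do not trade. There I use the nearest $R+1$ alternate blocks that have index at most $-1$ and ranks inside $[0,1]$. On such a block, $\Psi_K(z)$ is the average of $z(B_i)-B_i$ over the bids in $K$.

Finally, set $\hat f(t)=1/q_u'(u)$, where $u$ minimizes $|q_u(u)-t|$ over the multiples of $1/n$ covered by the two halves. If any step is undefined, set $\hat f=0$.

Every equation I use is monotone, in the sense that

$$\Psi_K(z_1)-\Psi_K(z_2)=\int_K(z_1-z_2)\,d\nu,\qquad \nu\ge0,\quad \nu(K)\asymp1,\tag{2.6}$$

where $\nu$ may depend on $z_1$ and $z_2$. For the equations above, $\nu$ is a probability measure.

**Lemma 4.** *Let $Q$ have $R+1$ bounded derivatives near $u$, and let $T$ be its Taylor polynomial of degree $R$ at $u$. Suppose $T$ is allowed in (2.5), and (2.6) holds for $z_0$, $T\circ\hat U$ and $q_u\circ\hat U$. Suppose also that $|Q\circ\hat U-z_0|\le E$ and $|\Psi_K(z_0)|\le E$ on the blocks used, where $E\ge h^{R+1}$. Then*

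$$|q_u(u)-Q(u)|+h|q_u'(u)-Q'(u)|\lesssim E.$$

*Proof.* In Appendix A.4. □

### 2.3 Optimal rate when all bids are observed

Let $\theta(\gamma)=\max\{3+1/R,\ (5+\gamma)/(1+\gamma)\}$, and define

$$h_{\rm own}(\gamma)=\begin{cases}(\log n/n)^{1/(2R+3)},&\gamma\ge1,\\ n^{-1/(2R+2+1/\gamma)},&\frac R{R+1}\le\gamma<1,\\ (\log n/n)^{1/(2R+\theta(\gamma))},&\gamma<\frac R{R+1},\end{cases}$$

$$h_{\rm opp}(\gamma)=\begin{cases}(\log n/n)^{1/(2R+3)},&\gamma\le3,\\ n^{-1/(2R+\gamma)},&\gamma>3.\end{cases}$$

Below $\hat m$, write $\gamma=\gamma_S$. The seller's bandwidth there is $h_{\rm own}(\gamma)$ and the buyer's is $h_{\rm opp}(\gamma)$.

When $\gamma<R/(R+1)$, the seller's lowest blocks contain too few of the buyer's bids for (2.4) to be efficient. In this case put

$$h=h_{\rm own}(\gamma),\qquad h_1=h^{1+1/R},\qquad s=\max\left\{\frac1{R(1-\gamma)},\frac2{1+\gamma}\right\}.\tag{2.7}$$

Then $s\gamma<1$ and $\theta(\gamma)=3+s(1-\gamma)$. Run a pilot fit for the buyer with the secondary bandwidth $h_1$. Estimate $\rho_B(v(p))$ by $\hat\rho(p)=(1-u)q_u'(u)$, where $u$ is the empirical rank of $p$ among the buyer's bids.

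Split a seller's block $K$ into consecutive parts $K^-,K^0,K^+$ of rank width $h/3$. Let $\omega(t)$ be the fraction of the asks in $K^+$ that exceed $t$, minus the same fraction for $K^-$. The *indirect equation* is

$$\Psi^*_K(z)=\frac1{\int\omega}\left[(1-k)\int\frac{\omega(t)\hat\rho(t)}{t-z(t)}\,dt+\Psi^B_{K^+}(0)-\Psi^B_{K^-}(0)\right].\tag{2.8}$$

For seller's ranks with $j(u)\le h^{s\gamma-1}$, I use $\Psi^*$ in (2.5). The minimum is then taken over polynomials with $|q|\le\hat a/2$ on the ranks of the blocks used.

To make the estimator feasible, replace $\gamma_S$ by the estimator of Pickands (1975),

$$\hat\gamma_S=\log2\Big/\log\frac{S_{(4i)}-S_{(2i)}}{S_{(2i)}-S_{(i)}},\qquad i=\lceil\sqrt n\rceil,$$

and $\gamma_B$ by its mirror image. An estimate within $1/\log n$ of $R/(R+1)$, $1$ or $3$ is replaced by the nearest of these numbers. The primary bandwidths and the cutoff $h^{s\gamma-1}$ are rounded to powers of two.

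I call $r_n$ a *lower bound* for a loss $\ell$ if, for all large $L$, there is $\delta>0$ such that

$$\liminf_{n\to\infty}\ \inf_{\text{estimators}}\ \sup_{\mathcal E(L)}\Pr(\ell\ge\delta r_n)>0.$$

It is the *optimal rate* if, in addition, some estimator has $\ell=O_p(r_n)$ for every $L$.

**Theorem 1.** *Suppose Assumptions A–D hold and all bids are observed. For any $\gamma_S,\gamma_B\in(0,\infty)$, the optimal rates for $\sup_{[0,1]}|\hat f_S-f_S|$ and $\sup_{[0,1]}|\hat f_B-f_B|$ are, respectively,*

$$\max\{h_{\rm own}(\gamma_S),h_{\rm opp}(\gamma_B)\}^R\qquad\text{and}\qquad\max\{h_{\rm own}(\gamma_B),h_{\rm opp}(\gamma_S)\}^R.$$

*The feasible estimator attains both without knowledge of $L$, $a$, $b$ or the exponents. In particular, both densities can be estimated at the GPV rate on $[0,1]$ if and only if $\gamma_S,\gamma_B\in[1,3]$.*

*Proof.* The upper bound is in Appendix A.5 and the lower bound in Appendix A.7. □

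The regimes have simple explanations. If $\gamma_S>3$, asks near $a$ are too rare to reveal how much the marginal buyers shade their bids. If $\gamma_S<1$, many seller types crowd into a narrow range of asks, where few of the buyer's bids fall.

The second effect alone would make the rate arbitrarily slow as $\gamma_S\to0$. But the crowded asks reveal $v$ precisely, and by (2.1) the slope of $v$ reveals $c$ once the smooth function $\rho_B$ is known. Equation (2.8) uses this link. As a result, $\theta(\gamma)$ stays below $5$ however small $\gamma$ is.

### 2.4 Optimal rate when only transacted bids are observed

Transacted bids identify the value densities only for types who can trade, and only up to scale (Li and Liu, 2015). I therefore use the losses

$$\ell_S=\inf_{\kappa>0}\sup_{[0,b]}|\kappa\hat f_S-f_S|,\qquad \ell_B=\inf_{\kappa>0}\sup_{[a,1]}|\kappa\hat f_B-f_B|.$$

The estimator uses the direct equations with one common bandwidth and new rank functions. Let $p_-=(3\hat a+\hat b)/4$ and $p_+=(\hat a+3\hat b)/4$, and put

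$$\hat G(p)=\tfrac1n\#\{i:S_i\le p,\ B_i\ge p_+\}\quad\text{for }p\le p_+,$$
$$\hat H(p)=\tfrac1n\#\{i:S_i\le p_-,\ B_i\ge p\}\quad\text{for }p\ge p_-.$$

First fit the seller below $\hat m$ with $\hat U=\hat G$, and set $\hat c(p)=q_u(u)$ at $u=\hat G(p)$. Then extend $\hat H$ to $[\hat a,p_-]$ by

$$\hat H(p)=\hat H(p_-)\exp\int_p^{p_-}\frac{1-k}{t-\hat c(t)}\,dt,\tag{2.9}$$

and fit the buyer below $\hat m$ with $\hat U=-\hat H$. The mirror steps give the other half.

**Theorem 2.** *Suppose Assumptions A–D hold and only transacted bids are observed.*

*(i) For any $\gamma_S,\gamma_B\in(0,\infty)$, $(\log n/n)^{R/(2R+3+2/(1+2\gamma_S))}$ is a lower bound for $\ell_S$, and the mirror statement holds for $\ell_B$. So the GPV rate is attainable for neither loss.*

*(ii) If $\gamma_S,\gamma_B\ge R/(R+1)$, the optimal rate for $\max(\ell_S,\ell_B)$ is*

$$n^{-R/(2R+\theta^*)},\qquad \theta^*=\max\{\gamma_S,\ \gamma_B,\ 3+1/\gamma_S,\ 3+1/\gamma_B\}.$$

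*It is attained with $h=n^{-1/(2R+\theta^*)}$, using the estimated exponents and rounding of Section 2.3.*

*Proof.* The upper bound is in Appendix A.6 and the lower bounds in Appendix A.7. □

For $\gamma_S=\gamma_B=1$, which includes the linear equilibrium, the optimal rate is thus $(\log n/n)^{R/(2R+3)}$ with all bids and $n^{-R/(2R+4)}$ with transacted bids.

## 3 Conclusion

Under Assumptions A–D, whether the interior rate extends to the entire support depends on which equilibrium is played. With all bids, it extends for both densities exactly when both exponents lie in $[1,3]$. With transacted bids, it never extends to all trading types. The exponents can be estimated from a few order statistics of the bids.

The lower bounds do not come from special value distributions. They are obtained by perturbing an arbitrary model in the class while holding $a$, $b$ and the exponents fixed. They do not conflict with results on interior subsets, because the perturbations that force slower rates approach an endpoint.

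Two cases are not settled here. For transacted bids with an exponent below $R/(R+1)$, I prove a lower bound but not its attainability. The degenerate equilibria with an infinite exponent are not covered.

## A Proofs

Throughout the Appendix, $\gamma=\gamma_S$.

### A.1 Proof of Lemma 1

By symmetry, it suffices to treat $x\le\frac78(b-a)$. There $p-c\asymp1$ by Assumption C. Since $(\log H)'=-(1-k)/(p-c)$ and $H(a)=1-F_B(a)\ge L^{-2}$, we have $H\asymp|H'|\asymp v'\asymp1$. Together with Assumption C, this gives $v-p\asymp x$. The mirror argument gives $G\asymp1$ for $x\ge\frac18(b-a)$.

Next, $(\log G)'=k/(v-p)\ge\alpha/x$ for a constant $\alpha\in(0,1]$. Hence $c\asymp G\lesssim x^\alpha$. As $\rho_B$ is Lipschitz, (2.1) gives $v'=v'(a)+O(x^\alpha)$. Therefore

$$v-p=\frac k\gamma x+O(x^{1+\alpha}),\qquad(\log G)'=\frac\gamma x+O(x^{\alpha-1}).$$

Integration gives the expansion of $G$. The orders of $G'=kG/(v-p)$ and $c'=G'/f_S(c)$ follow.

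For the higher derivatives, fix $x$ and write $c(a+xt)=x^\gamma c_*(t)$ and $v(a+xt)=a+xv_*(t)$. Then

$$c_*'=\frac{kx^{-\gamma}\rho_S(x^\gamma c_*)}{v_*-t},\qquad v_*'=\frac{(1-k)\rho_B(a+xv_*)}{a+xt-x^\gamma c_*}.$$

At $t=1$, $c_*$ and $v_*$ are bounded and both denominators are bounded below. Since $\rho_S(0)=0$, the right sides have bounded partial derivatives in $(t,c_*,v_*)$ of orders $0,\dots,R$, uniformly in $x$. Differentiating $R$ times bounds the derivatives of $c_*$ and $v_*$ at $t=1$ up to order $R+1$. This is the claim. □

### A.2 Proof of Lemma 2

Fix $0<a<b<1$. Near $a$, I solve

$$c'=\frac{kc}{v-p},\qquad v'=\frac{(1+k/\gamma)a}{p-c},\qquad v(a)=a,\quad c=x^\gamma e^{g(x)}.$$

For continuous $g$ on $[0,x_0]$ with $|g|\le1$, the second equation defines a function $v_g$. It satisfies

$$v_g-p=(k/\gamma)x+O(x^{1+\min(\gamma,1)}),\qquad|v_g-v_{\tilde g}|\lesssim x^{1+\gamma}\|g-\tilde g\|_\infty.$$

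So for small $x_0$, the map

$$g\mapsto\int_0^x\left[\frac k{v_g(a+t)-a-t}-\frac\gamma t\right]dt$$

is a contraction of this unit ball. Its fixed point gives a solution that is smooth for $x>0$.

Take the mirror solution near $b$, with exponent $\gamma_B$. Restrict both solutions to small neighborhoods and join them smoothly, keeping $c',v'>0$ and $c<p<v$. Now *define* $\rho_S$ and $\rho_B$ by (2.1). Then $\rho_S(t)=t$ near $0$, and $\rho_S$ is a constant larger than $(1-b)/k$ near $b$. Extend it by that constant to $[b,1]$, and put $F_S(t)=\exp(-\int_t^11/\rho_S)$. This distribution has a smooth positive density on $[0,1]$. Define $F_B$ by the mirror construction.

It remains to check best responses. A buyer with value $t$ earns zero from bids $p\le a$. The derivative of the payoff in $p$ is

$$(t-v(p))G'(p)\ \text{ on }(a,b),\qquad f_S(p)\,[t-p-k\rho_S(p)]\ \text{ on }(b,1),\tag{A.1}$$

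and is $-k$ for $p>1$. The second expression is negative and $v$ is increasing, so the prescribed bid is optimal. The seller's case is the mirror image. By (2.2), the exponents are as required. □

### A.3 Proof of Lemma 3

Apply Bernstein's inequality and a union bound to the intervals whose endpoints are $i/n$-quantiles. For the empirical measure $P_n$ of any continuous law $P$, this gives, uniformly over all intervals $J$,

$$|P_n(J)-P(J)|=O_p(1)\left(\sqrt{P(J)\log n/n}+\log n/n\right).\tag{A.2}$$

So with probability tending to one, all the denominators concerned are at least $\delta n\mu(I_j)/2$.

Consider the seller's equation. Given $S_i$, the bid $B_i$ has hazard rate $(1-k)/(p-c(p))$ wherever $Y_i^B(p)=1$. Take $J=I_j\cap(-\infty,p]$ and $z=c$. The $i$th summand in (2.4) is then a compensated one-jump process, and hence a martingale in $p$. It is bounded by $M_j$, and its terminal variance is

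$$E\left[(B_i-c(B_i))^2I(B_i\in I_j)\right]\le M_j^2\mu(I_j).$$

The same holds for the buyer's equation in reverse time, because $S_i$ has reverse hazard rate $k/(v(p)-p)$.

Combine Doob's maximal inequality with Bernstein's bound on the moment generating function of the terminal sum. With probability at least $1-2e^{-t}$, the numerator has modulus at most $2M_j(\sqrt{2n\mu(I_j)t}+t)$ for every interval $J\subseteq I_j$. Take $t=t_0+2\log j$, which is at most $n\mu(I_j)$ for large $n$. The failure probabilities sum to at most $4e^{-t_0}$, and the lemma follows. □

### A.4 Proof of Lemma 4

On the blocks used, $|T\circ\hat U-z_0|\lesssim E$. So (2.6) gives $|\Psi_K(T\circ\hat U)|\lesssim E$. By minimality, the same bound holds for $q_u$. Applying (2.6) again, a weighted average of $q_u-T$ over the ranks of each block is $O(E)$.

By the mean value theorem, $q_u-T$ is $O(E)$ at one point in the closed rank interval of each block. These $R+1$ points are at least $h$ apart and within $O(h)$ of $u$. Lagrange's interpolation formula gives the result. □

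### A.5 Proof of the upper bound in Theorem 1

*Step 1: tuning parameters.* By Lemma 1,

$$S_{(li)}-a=(li/(nA))^{1/\gamma}\,(1+O_p(n^{-\delta}))$$

for $l=1,2,4$, $i=\lceil\sqrt n\rceil$ and some $\delta>0$. Hence $\hat\gamma_S-\gamma=O_p(n^{-\delta})$. With probability tending to one, the right regime is selected, and each tuning parameter takes one of boundedly many nonrandom values of the right order. I may therefore treat the tuning parameters as nonrandom.

*Step 2: direct equations.* Fix a trader with bid distribution function $U$, so that $z_0=Q\circ U$. Extend $Q$ slightly beyond $[0,1]$ by its Taylor polynomials of degree $R+1$. Every primary bandwidth satisfies $nh^{2R+3}\gtrsim1$, so

$$\|\hat U-U\|_\infty=O_p(n^{-1/2})=o_p(h^{R+1}).$$

Also, $U(\hat a)-U(a)$ is $O_p(1/n)$ for the seller and $O_p(n^{-1/\gamma})$ for the buyer. Both are $o_p(h)$. So with probability tending to one, each block $K_j$ with $j\ge1$ that is used lies in

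$$I_j=\{p\ge a:(j-2)h\le U(p)-U(a)\le(j+1)h\}.$$

On the same event, the block and each of its thirds have $U$-measure of order $h$.

Lemma 1 gives the following orders, which I state for both values of $\iota$. The last column defines $\theta_0$.

| Trader | $M_j$ | $\mu(K_j)\asymp\mu(I_j)$ | $\theta_0$ |
|---|---|---|---|
| buyer | $jh$ | $h(jh)^{\gamma-1}$ | $\gamma$ |
| seller | $1$ | $h(jh)^{1/\gamma-1+\iota}$ | $2+1/\gamma+\iota$ |

In both rows, Lemma 3 yields

$$|\Psi_{K_j}(z_0)|^2=O_p(1)\,\frac{(jh)^{3-\theta_0}\log2j}{nh}.\tag{A.3}$$

This holds uniformly over any nonrandom set of $j$ on which the fraction is $O(h^{2R+2})$. Indeed, on such a set $n\mu(I_j)\gtrsim h^{-2R}$, so the lemma applies.

The fraction is $O(h^{2R+2})$ for all $j\lesssim1/h$ in two cases. The first is $\theta_0\le3$ with $nh^{2R+3}\asymp\log n$. The second is $\theta_0>3$ with $nh^{2R+\theta_0}\asymp1$, because $j^{3-\theta_0}\log2j$ is then bounded. These cases cover the buyer for every $\gamma$, and the seller for $\gamma\ge R/(R+1)$. On blocks of non-trading types, $\Psi_K(z_0)=0$.

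*Step 3: the seller when $\gamma<R/(R+1)$.* Put $\Delta=h^{R+1}=h_1^R$ and $w=h^{1+s(1-\gamma)}$. By (2.7),

$$\frac{\log n}n\asymp\Delta^2w,\qquad w\le h_1,\qquad s(1+\gamma)\ge2.\tag{A.4}$$

For $j\gtrsim h^{s\gamma-1}$, the fraction in (A.3) is $O(\log n/(nw))=O(\Delta^2)$. So the direct equation is accurate enough wherever it is used. The indirect equation is used only on blocks where $x\lesssim h^s$.

Consider the pilot on that range. The placement of blocks in Step 2 remains valid with bandwidth $h_1$, because $n^{-1/2}=o(h_1)$ and $\gamma<1$. The pilot's blocks satisfy $jh_1\lesssim\max(h^s,h_1)$. By (A.4), $h^{s(3-\gamma)}\le w^2\le h_1^2$. Hence $(jh_1)^{3-\gamma}\lesssim h_1^2$, and the fraction in (A.3) is

$$O(h_1\Delta^2w)=O(h_1^{2R+2}).$$

By (A.2), the oscillation of $\hat U-U$ over any $2R+1$ consecutive pilot blocks is uniformly $O_p(\sqrt{h_1\log n/n})=O_p(h_1^{R+1})$. Apply Lemma 4 with bandwidth $h_1$ to $Q(\cdot-\zeta)$, where $\zeta$ is a value of $\hat U-U$ on those blocks. Since $Q'$ is Lipschitz and $n^{-1/2}\lesssim\Delta$, this gives

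$$\sup|\hat\rho-\rho_B\circ v|=O_p(\Delta)\tag{A.5}$$

over the blocks where the indirect equation is used.

Now let $K=K_j$ be one of those blocks. The weight $\omega$ is nonnegative, vanishes outside $K$, and equals one on $K^0$. So $\int\omega\gtrsim(jh)^{1/\gamma}/j$ by Lemma 1. The average of $v$ over the asks in $K^+$, minus its average over those in $K^-$, equals $\int\omega v'$. Therefore (2.1) and (2.8) give

$$\Psi_K^*(c)=\frac1{\int\omega}\left[(1-k)\int\omega(t)\frac{\hat\rho(t)-\rho_B(v(t))}{t-c(t)}\,dt+\Psi^B_{K^+}(v)-\Psi^B_{K^-}(v)\right].$$

Apply Lemma 3 to the buyer's equation on the seller's intervals $I_j$. There $\mu(I_j)\asymp h$ and $M_j\asymp(jh)^{1/\gamma}$. Together with (A.5), this gives

$$\Psi^*_K(c)=O_p\left(\Delta+j\sqrt{\log n/(nh)}\right).$$

For $j\lesssim h^{s\gamma-1}$, (A.4) gives $j^2\log n/(nh)\lesssim\Delta^2h^{s(1+\gamma)-2}\le\Delta^2$. So $\Psi^*_K(c)=O_p(\Delta)$ uniformly.

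On these blocks $c=o(1)$, while $a\ge L^{-2}$ by Assumption C. Hence the Taylor polynomial satisfies the constraint $|q|\le\hat a/2$. For functions that satisfy the constraint, (2.6) holds with

$$d\nu=\frac{(1-k)\,\omega\hat\rho\,dt}{(t-z_1)(t-z_2)\int\omega}.$$

*Step 4: conclusion.* In every case Lemma 4 gives, uniformly in $u$,

$$q_u(u)=Q(u)+O_p(h^{R+1}),\qquad q_u'(u)=Q'(u)+O_p(h^R).$$

Let $h$ now be the larger of the trader's bandwidths on the two halves. For $t=Q(u_0)\in[0,1]$, some available rank lies within $O(1/n)$ of $u_0$. So the selected rank $u$ satisfies $|Q(u)-t|=O_p(h^{R+1})$. As $Q'\asymp1$, also $|u-u_0|=O_p(h^{R+1})$. Thus $\hat f(t)=1/Q'(u_0)+O_p(h^R)=f(t)+O_p(h^R)$, uniformly in $t$. □

### A.6 Proof of the upper bound in Theorem 2

By Lemma 1, $\tau=\Pr(B\ge S)\asymp1$. The observed asks and bids have densities $G'H/\tau$ and $G|H'|/\tau$. So the distribution function of the observed asks has an expansion at $a$ of the same form as $G$, and Step 1 of Appendix A.5 is unchanged.

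The bivariate empirical distribution function converges uniformly at rate $n^{-1/2}$. Hence, before their extension,

$$\hat G=\kappa_SG+O_p(n^{-1/2}),\qquad\hat H=\kappa_BH+O_p(n^{-1/2}),$$

where $\kappa_S=H(p_+)/\tau$ and $\kappa_B=G(p_-)/\tau$. These factors are of order one. They are within $o_p(h)$ of nonrandom numbers, because $\hat a-a=O_p(n^{-1/\gamma_S})$ and $b-\hat b=O_p(n^{-1/\gamma_B})$. Use those nonrandom numbers to scale the intervals $I_j$.

For each trader, $\theta_0\le\theta^*$ and $\theta^*>3$. So the fraction in (A.3) is

$$O(h^{2R+2}j^{3-\theta^*}\log2j)=O(h^{2R+2}).$$

Lemma 4 with $Q(u)=F_S^{-1}(u/\kappa_S)$ therefore applies to the seller below $\hat m$. In particular, $\hat c-c=O_p(h^{R+1})$ on $[\hat a,\hat m]$.

Since $p-c\asymp1$ there, (1.1) and (2.9) give $\hat H=\kappa_BH+O_p(h^{R+1})$ on $[\hat a,\hat b]$. So Lemma 4 applies to the buyer as well, with $Q(u)=F_B^{-1}(1+u/\kappa_B)$. The mirror half has the same two factors $\kappa_S$ and $\kappa_B$.

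Step 4 of Appendix A.5 now gives $\hat f_S=\kappa_Sf_S+O_p(h^R)$ on $[0,b]$ and $\hat f_B=\kappa_Bf_B+O_p(h^R)$ on $[a,1]$. □

### A.7 Proof of the lower bounds in Theorems 1 and 2

By symmetry, it suffices to consider $f_S$. Fix any model in $\mathcal E(L/2)$. One exists for large $L$ by Lemma 2.

*Step 1: perturbations.* Let $W=[p_0,p_0+w]$ lie at distance $x$ from $a$ and $y$ from $b$, with $w\le\min(x,y)$. The interval $c(W)$ has length of order $h\asymp wx^{\gamma-1}$. In all cases below, $h\to0$ and $w\to0$. Put $\Delta=h^{R+1}$ and $\varepsilon=\eta\Delta w/y^2$, where $\eta>0$ is a small constant. Since $h\lesssim y$, both $\Delta/y$ and $\varepsilon$ tend to zero.

For functions on $W$, let $\|g\|_m=\max_{i\le m}w^i\sup_W|g^{(i)}|$ and $\|g\|=\|g\|_{R+1}$. These norms are submultiplicative up to constants. By Lemma 1,

$$\|v-p\|\lesssim x,\qquad\|p-c\|\lesssim y,\qquad\|G\|\lesssim x^\gamma,\qquad\|H\|\lesssim y^{\gamma_B}.$$

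Lemma 1 also shows that, when $W$ and its images are rescaled to unit length, $c$, $v$ and their inverses have $R+1$ bounded derivatives.

Let $\chi\ge0$ be a nonzero smooth function with support in $(0,1/2)$. For a bounded $\lambda\ge0$, set

$$\varphi(p)=\varepsilon\left[\chi\left(\frac{p-p_0}w\right)-\lambda\chi\left(\frac{p-p_0}w-\frac12\right)\right],\qquad\tilde H=He^\varphi.$$

Define $\tilde c$ from $\tilde H$ by (1.1). Then

$$c-\tilde c=\frac{(p-c)^2\varphi'}{1-k-(p-c)\varphi'},\qquad\text{so}\qquad\|\tilde c-c\|\asymp\sup_W|\tilde c-c|\asymp\eta\Delta.\tag{A.6}$$

I complete the model in one of two ways.

*Type I keeps the ask distribution.* It is used only when $y\asymp1$ and $\Delta\lesssim w^R$. Take $\lambda=0$, $\tilde G=G$ and $\tilde v=v$, and define $\tilde F_B$ by $1-\tilde F_B\circ v=\tilde H$. Here $\|\tilde H-H\|\lesssim\eta\Delta w\lesssim\eta w^{R+1}$, and $v(W)$ has length of order $w$. So $\tilde F_B-F_B$ and its first $R+1$ derivatives are $O(\eta)$.

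*Type II keeps the buyer's value distribution.* It is used only when $\min(x,y)\to0$. Put $\tilde v=F_B^{-1}(1-\tilde H)$. Since $(F_B^{-1})'$ has $R$ bounded derivatives,

$$\|\tilde v-v\|_R\lesssim y^{\gamma_B}\varepsilon=o(x).$$

Put $\tilde G=Ge^\psi$, where

$$\psi(p)=\int_{p_0}^p\frac{k\,(v(t)-\tilde v(t))}{(v(t)-t)(\tilde v(t)-t)}\,dt.$$

Then $\tilde G$ and $\tilde v$ satisfy (1.1). The integrand has the sign of $\varphi$, and its modulus is of order $y^{\gamma_B}|\varphi|/x^2$. So $\psi(p_0+w)$ is positive at $\lambda=0$ and negative at a large constant $\lambda$. Choose $\lambda$ in between so that it vanishes. Then $\tilde G=G$ outside $W$, and

$$\|\psi\|\lesssim\frac{wy^{\gamma_B}\varepsilon}{x^2},\qquad\|\tilde G-G\|\lesssim\eta\Delta\,x^\gamma y^{\gamma_B}\frac{w^2}{x^2y^2}=o(\eta\Delta).\tag{A.7}$$

*Step 2: the new model lies in $\mathcal E(L)$.* For either type, let $X=(\tilde c-c)\circ c^{-1}$ and $Z=(\tilde G-G)\circ c^{-1}$. Both have support inside $c(W)$. By (A.6) and (A.7), their $i$th derivatives are $O(\eta h^{R+1-i})$ for $i\le R+1$. Hence $\tilde c$ is strictly increasing. Define

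$$\tilde F_S=(F_S+Z)\circ(\mathrm{id}+X)^{-1},$$

so that $\tilde F_S\circ\tilde c=\tilde G$. For small $\eta$, both new value densities satisfy Assumption A. The differences $v-p$ and $p-c$ change by factors $1+o(1)$, so Assumption C holds. Nothing changes outside $W$, so $a$, $b$ and the exponents are the same.

The new strategies satisfy (1.1) and are strictly increasing. By the first expression in (A.1), the prescribed bid is optimal among bids up to $b$. The gain from raising a bid from $b$ to $p>b$ is the same as in the original model. There it is nonpositive for the buyer with value $1$, and it is nondecreasing in the value. So no buyer deviates. The mirror argument applies to sellers, and Assumption B holds.

*Step 3: separation.* We have

$$(\tilde F_S-F_S)(t+X(t))=Z(t)-\left[F_S(t+X(t))-F_S(t)\right].$$

By (A.6) and (A.7), this has modulus at least of order $\eta\Delta$ for some $t$. Since $\tilde F_S=F_S$ outside $c(W)$,

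$$\sup_{c(W)}|\tilde f_S-f_S|\gtrsim\eta h^R.$$

Disjoint windows $W$ change $f_S$ on disjoint sets. So no estimate is within a small multiple of $\eta h^R$ of two of the resulting densities, counting the original one. This is also true for the scale-free loss $\ell_S$, because any two of these densities are bounded below and agree on part of $[0,b]$.

*Step 4: information.* On $W$,

$$\frac{\tilde H'}{H'}=e^\varphi\frac{p-c}{p-\tilde c}=1+O\left(\frac{\eta\Delta}y\right).$$

For type II, also

$$\frac{\tilde G'}{G'}=e^\psi\frac{v-p}{\tilde v-p}=1+O\left(\frac{y^{\gamma_B}\varepsilon}x\right).$$

Both ratios equal one outside $W$. The likelihood ratio of one observation is proportional to their product. The Kullback–Leibler divergence $D$ of one observation is at most the $\chi^2$-divergence. So for either value of $\iota$,

$$D\lesssim\eta^2\Delta^2\left[\frac{\Pr(B_1\in W)}{y^2}+\frac{w^2y^{2\gamma_B-4}}{x^2}\Pr(S_1\in W)\right],\tag{A.8}$$

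and the second term is absent for type I.

Suppose $x\asymp h^\sigma$ with $0<\sigma\le1/\gamma$, so that $w\asymp h^{1+\sigma(1-\gamma)}$. The two terms in the bracket then have orders $h^{1+\sigma(1-\gamma+\iota\gamma)}$ and $h^{3-2\sigma\gamma}$. There are of order $h^{\sigma\gamma-1}$ disjoint windows of this kind. If instead $y\asymp w\asymp h$, the bracket is $O(h^{\gamma_B-2})$.

Thus $D\lesssim\eta^2h^{2R+\vartheta}$ in each row of the following table. The condition $\Delta\lesssim w^R$ holds in each row of type I.

| Type | Location | Condition | $\vartheta$ | Windows |
|---|---|---|---|---|
| I | $x\asymp y\asymp1$ | none | $3$ | many |
| I | $\sigma=1/\gamma$ | $\gamma\ge\frac R{R+1}$ | $2+\frac1\gamma+\iota$ | one |
| I | $\sigma=\frac1{R(1-\gamma)}$ | $\iota=0,\ \gamma<\frac R{R+1}$ | $3+\frac1R$ | many |
| II | $\sigma=\frac2{1+\gamma}$ | $\iota=0,\ \gamma<1$ | $\frac{5+\gamma}{1+\gamma}$ | many |
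| II | $\sigma=\frac2{1+2\gamma}$ | $\iota=1$ | $3+\frac2{1+2\gamma}$ | many |
| II | $y\asymp w\asymp h$ | none | $\gamma_B$ | one |

"Many" means at least a fixed positive power of $1/h$.

*Step 5: testing.* I use the two-point and Fano bounds (Tsybakov, 2009, Theorems 2.2 and 2.5). Suppose each of $N$ alternatives has divergence from a null model at most $1$ if $N=1$, or at most $(\log N)/10$ if $N\ge2$. Then every test among these $N+1$ models has a maximal error probability that exceeds a universal positive constant.

In rows with one window, take $h=n^{-1/(2R+\vartheta)}$. In rows with many, take $h=(\log n/n)^{1/(2R+\vartheta)}$ and one alternative per window. For small $\eta$, $nD$ satisfies the condition above. By Step 3, $h^R$ is then a lower bound.

Rows 1–4 and 6 with $\iota=0$ give Theorem 1. Row 5 gives Theorem 2(i). Rows 2 and 6 with $\iota=1$, together with their mirror images, give Theorem 2(ii). □
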